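# Near-Optimal Inventory Control with Correlated Demands in Strongly Polynomial Oracle Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the periodic-review stochastic inventory control problem with backlogging, a fixed lead time, non-speculative linear costs, and arbitrarily correlated, non-stationary demands. Levi, Pál, Roundy and Shmoys showed that their dual-balancing policy costs at most twice the optimum in expectation. We give a randomized policy that replaces the factor 2 by $1+\varepsilon$, for every $\varepsilon>0$.

The policy uses two primitives. The first is the exact evaluation of demand forecasts, as in dual-balancing. The second draws next period's information, conditioned on a cumulative demand lying below a given level. Over a horizon of $T$ periods, each decision takes $O(T\varepsilon^{-C})$ calls, where $C$ is a very large absolute constant. This bound does not involve the cost parameters or the demand distributions.

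We also show that if ordinary simulation replaces the second primitive, no such cost-independent bound is possible for any factor below $4/3$. With ordinary simulation alone, and cost rates in $[1,\rho]$, we obtain the factor $1+\varepsilon$ in time polynomial in $T$, $\rho$ and $1/\varepsilon$. That result extends to serial systems with a fixed number of stages and a positive lead time into the last stage.

## 1 Introduction

In the periodic-review stochastic inventory control problem, a single item is ordered over $T$ periods so as to minimize expected ordering, holding and backlogging costs. When demands are correlated, the best order depends on everything observed so far, and the dynamic program is too large to solve. Levi, Pál, Roundy and Shmoys [8] avoided it by balancing two marginal costs in each period, and proved a worst-case guarantee of 2. This paper asks how close to the optimum one can get while keeping a key feature of their result: the effort is insensitive to the magnitudes of the costs and demands.

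For independent demands, near-optimal policies are known. Halman et al. [6] proved that exact optimization is intractable for discrete demands, and gave a fully polynomial approximation scheme. Levi, Roundy and Shmoys [9] and Cheung and Simchi-Levi [3] gave schemes based on samples.

For general correlated demands, the published guarantees that we know of are constants. Truong [14] showed that a look-ahead policy costs at most twice the holding cost plus the backlogging cost of an optimal policy. Levi, Roundy and Truong [10] extended the factor 2 to multi-echelon systems. Ma and Tzamos [11] obtained the factor $e/(e-1)$ for a supermartingale stopping problem, which has the same form as the problem of ordering one unit.

The closest work on approximation schemes is that of Chen and Goldberg [2]. They approximate any optimal stopping problem with rewards in $[0,1]$ from a simulator. Their bound for additive error $\varepsilon$ is $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. Cetin, Chen and Goldberg [1] obtain additive error $\varepsilon T$ for stochastic packing, also at a cost exponential in $1/\varepsilon$. An additive error does not suffice here, since the optimal cost can be arbitrarily small compared with the cost rates.

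We use the marginal cost accounting of [8] and the unit decomposition of Muharremoglu and Tsitsiklis [12], together with three further ideas.

*Balancing as a unit of measurement.* If the two marginal costs balance at $Z$, then it is enough to consider orders whose marginal holding cost is $O(Z/\varepsilon)$. We discretize this cost, so the number of candidate orders depends only on $\varepsilon$.

*A change of measure.* We weight each scenario by the holding cost that it causes, which is an instance of Doob's $h$-transform. This turns a relative error into an additive error in a bounded stopping problem. The horizon of that problem can be made to depend only on $\varepsilon$.

*Shortening the horizon with coarse solutions.* We solve the stopping problem in time polynomial in $1/\varepsilon$ by using much coarser solutions to discard stopping dates. Using many cheap estimates and few accurate ones is the principle of multilevel Monte Carlo [5]. Subtracting a martingale from the rewards is familiar from [7, 13].

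Our main result (Theorems 4.3 and 4.4) is a $(1+\varepsilon)$-approximation in the model of Section 2. It takes $O(T\varepsilon^{-C})$ forecast queries and conditional draws per period. Dual-balancing needs no draws, so we use more access to the demand process than [8] does. The constant $C$ is astronomically large, and the result concerns what is possible in polynomial time, not what is practical.

Section 2 describes the model, and Section 3 the cost accounting. Section 4 presents the policy, and Section 5 the stopping algorithm that it calls. Section 6 treats ordinary simulation and serial systems.

## 2 The Periodic-Review Stochastic Inventory Control Problem

We follow [8]. The demands $D_1,\dots,D_T$ are non-negative. At the start of period $s$ we observe an information set $f_s$, which contains all earlier demands and information, and possibly new external signals. We write $E_s$ and $P_s$ for expectation and probability given $f_s$. The demands have finite conditional means, and the policy does not affect the law of the information sets. A policy may use $f_s$ and its own random choices.

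Orders arrive after $L\ge0$ periods, so only the periods $1,\dots,n$, with $n=T-L$, are used for ordering. The per-unit ordering, holding and backlogging costs are $c_t,h_t,p_t\ge0$. With $c_{n+1}=0$, define
$$\bar h_t=h_{t+L}+c_t-c_{t+1},\qquad \bar p_t=p_{t+L}-c_t+c_{t+1}.$$
As in [8], the costs are non-speculative, meaning that $\bar h_t,\bar p_t\ge0$. We also assume that $\bar h_n>0$, so that an unlimited order is never free. The infimum of the expected cost over all policies is denoted by $opt$.

### 2.1 System Dynamics

We count supply and demand cumulatively. Let $X_t$ be the initial inventory position plus everything ordered before period $t$. The policy chooses $Y_t\ge X_t$, and then $X_{t+1}=Y_t$. With $C_t=D_1+\dots+D_{t+L}$, the net inventory at the end of period $t+L$ is $Y_t-C_t$. For a level $y$, put
$$a_t(y)=\bar h_tP_t(C_t<y),\qquad b_t(y)=\bar p_tP_t(C_t\ge y),\qquad \ell_t(y)=\sum_{j=t}^n\bar h_jP_t(C_j<y).$$
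Then $\ell_t=a_t+E_t\ell_{t+1}$, where $\ell_{n+1}=0$. The two marginal costs of [8] are
$$\Lambda_t(Y)=\int_{X_t}^Y\ell_t(y)\,dy,\qquad \Pi_t(Y)=\int_Y^\infty b_t(y)\,dy .$$
Both are continuous. The first is convex and rises from 0 to infinity, and the second falls to 0.

### 2.2 Access to the Demand Process

We count arithmetic operations on real numbers, random draws, and calls to two primitives. A primitive may be called at any information set that has been observed or drawn.

1. A *forecast query* at $f_s$ returns the probabilities $P_s(C_j<y)$, $j=s,\dots,n$, for a given $y$. It may instead evaluate $\Pi_s$, or solve $\Lambda_s=\Pi_s$ or $\Lambda_s=z$ for a given $z>0$. These are one-variable computations of the kind that dual-balancing performs.
2. A *conditional draw* returns a sample of $f_{s+1}$ given $f_s$ and a given event $\{C_j<y\}$ of positive probability.

If the information sets contain only past demands, then both primitives are operations on the conditional joint demand distribution, which [8] takes to be known.

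## 3 Marginal Cost Accounting

For a policy $P$, let $K(P)=E\sum_{t=1}^n[\Lambda_t(Y_t)+\Pi_t(Y_t)]$.

**Lemma 3.1** *The expected cost of $P$ is $K_0+K(P)$, where $K_0\ge0$ does not depend on $P$.*

**Proof:** The inventory costs of the first $L$ periods, and the holding costs of the units $y\le X_1$, are non-negative and do not depend on $P$. Consider a unit $y>X_1$ ordered in period $t$, where $t=n+1$ means that it is never ordered. With $I_s=1(C_s<y)$, its remaining cost is
$$c_t+\sum_{s\ge t}h_{s+L}I_s+\sum_{s<t}p_{s+L}(1-I_s)=\sum_{s\ge t}\bar h_sI_s+\sum_{s<t}\bar p_s(1-I_s)+\sum_{s=1}^n(c_s-c_{s+1})(1-I_s).$$
Since $I_s$ is non-increasing in $s$, the last sum telescopes to one of $c_1,\dots,c_{n+1}$. It is therefore non-negative, and it does not depend on $t$. Integrating the other two sums over $y$ and taking expectations gives $K(P)$. ■

Next we compare $K(P)$ with the cost of managing every unit separately. Put $u_{n+1}=g_{n+1}=0$, and define functions of $y$ by
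$$u_t=\min\{\ell_t,\;b_t+E_tu_{t+1}\},\qquad g_t=\ell_t-b_t-E_tu_{t+1}.$$
Thus $g_t(y)$ is the cost of ordering unit $y$ now, less the cost of waiting. Since $\ell_t-u_t=g_t^+$, we have
$$g_t=a_t-b_t+E_tg_{t+1}^+,\qquad -b_t\le g_t\le \ell_t-b_t. \tag{1}$$
By induction, $g_t$ is non-decreasing in $y$. The *regret* of the decision $Y\ge X_t$ is
$$\mathrm{Reg}_t(Y)=\int_{X_t}^Yg_t^+\,dy+\int_Y^\infty g_t^-\,dy\ \ge 0 .$$

**Lemma 3.2** *For every policy, $K(P)=U+E\sum_t\mathrm{Reg}_t(Y_t)$, where $U=\int_{X_1}^\infty u_1\,dy$. In particular, $opt\ge K_0+U$.*

**Proof:** Let $U_t(x)=\int_x^\infty u_t\,dy$. This is finite because $u_t\le\sum_{j\ge t}E_tb_j$. The identities $\ell_t-u_t=g_t^+$ and $b_t+E_tu_{t+1}-u_t=g_t^-$ give
$$\Lambda_t(Y)+\Pi_t(Y)+E_tU_{t+1}(Y)-U_t(X_t)=\mathrm{Reg}_t(Y).$$
Set $Y=Y_t$, take expectations, and sum over $t$. ■

The only hard part of $g_t$ is the ratio $\varphi_t=(g_t+b_t)/\ell_t$, defined where $\ell_t>0$. By (1), it lies in $[0,1]$.

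## 4 The Refined Balancing Policy

Fix $\varepsilon\in(0,1]$, and let $\theta=1/\lceil12/\varepsilon\rceil$ and $N=\theta^{-4}$. We omit the period index when it is clear. Fractional orders are allowed until Section 4.3.

### 4.1 The Algorithm

In each period the policy does the following.

1. Find $y^B$ with $\Lambda(y^B)=\Pi(y^B)$, and call this common value $Z$. If $Z=0$, choose $Y=y^B$ and skip the remaining steps.
2. Put $\Delta=\theta^3Z$ and $y_0=X$. For $i=1,\dots,N$, solve $\Lambda(y_i)=i\Delta$.
3. For each $i\geq1$, independently, draw a number uniformly from $((i-1)\Delta,i\Delta)$. Let $\zeta_i$ be the level at which $\Lambda$ equals that number. Compute the estimate $\hat\varphi_i$ of $\varphi(\zeta_i)$ given by Lemma 4.1.
4. Choose $Y=y_i$, where $i\in\{0,\dots,N\}$ minimizes $\Pi(y_i)+\Delta\sum_{j=1}^i(\hat\varphi_j-\theta)$.

### 4.2 Analysis

We use the following fact, which is proved as Theorem 5.3. Suppose that a simulable Markov chain has rewards in $[0,1]$ and horizon $H$. Then its optimal stopping value can be estimated within $x$, with probability at least $3/4$, in time polynomial in $H$ and $1/x$.

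**Lemma 4.1** *Given $f_t$ and $y$ with $\ell_t(y)>0$, we can compute $\hat\varphi\in[0,1]$ with $E|\hat\varphi-\varphi_t(y)|\le\theta^2$. This takes $T\theta^{-O(1)}$ primitive calls and $T^2\theta^{-O(1)}$ other operations.*

**Proof:** Fix $y$, and define a Markov chain that starts at $f_t$. At $f_s$, choose $j\in\{s,\dots,n\}$ with probability $\bar h_jP_s(C_j<y)/\ell_s$. If $j=s$, move to an absorbing state. Otherwise, draw $f_{s+1}$ conditioned on $C_j<y$.

The chain is absorbed within $n$ steps. For a bounded function $\psi$ that equals 1 at the absorbing state, the mean of $\psi$ after one step from $f_s$ is
$$\frac{a_s+E_s[\ell_{s+1}\,\psi(f_{s+1})]}{\ell_s}. \tag{2}$$
In particular, $\ell$ remains positive until absorption. Take $\psi(f_s)=g_s^+/\ell_s$. By (1), the quantity (2) equals $\varphi_s$, and $\psi(f_s)=(\varphi_s-b_s/\ell_s)^+$.

This is the Bellman equation of the following game. A step from $f_s$ costs a toll $b_s/\ell_s$, absorption pays 1, and the player may quit at any time. The value of the game with the first toll waived is $\varphi_t$. Let $S_k$ be the total toll for the first $k$ steps. Note that $S_{k+1}$ is known at date $k$.

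Put $\lambda=\theta^2/4$. Call date $k$ a *checkpoint* if the chain has been absorbed or $\lfloor S_{k+1}/\lambda\rfloor>\lfloor S_k/\lambda\rfloor$. Let $\sigma$ be the first date at which the chain has been absorbed or $S_{k+1}\ge1/\lambda$. Then $\sigma$ is a checkpoint, and there are at most $\lambda^{-2}$ checkpoints up to $\sigma$.

Let $\tau$ be an optimal stopping time that is no later than absorption. The value of the game is non-negative, so $ES_\tau\le1$, and hence $P(\sigma<\tau)\le\lambda$. Replacing $\tau$ by $\tau\wedge\sigma$ thus loses at most $\lambda$. Postponing this time to the first checkpoint at or after it loses at most $\lambda$ more.

It therefore suffices to consider the chain, together with its accumulated toll, at date 0 and at the checkpoints up to $\sigma$. Its horizon is at most $\lambda^{-2}$, and its payoffs lie in $[-1/\lambda,1]$. Each of its steps takes $O(T)$ primitive calls and $O(T^2)$ operations.

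Rescale the payoffs, apply Theorem 5.3, and take the median of $O(\log(1/\lambda))$ runs. This estimates the value within $\lambda$ with probability at least $1-\lambda$. After projection onto $[0,1]$, the mean error is at most $4\lambda=\theta^2$. ■

**Lemma 4.2** *In every period, conditioned on the past, $E\,\mathrm{Reg}(Y)\le6\theta\,E[\Lambda(Y)+\Pi(Y)]$.*

**Proof:** By (1), $\mathrm{Reg}\le\Lambda+\Pi$, which settles the case $Z=0$. Assume that $Z>0$, and let $\Phi=\mathrm{Reg}-\theta\Lambda$.

We first show that some grid point has $\Phi\le\Delta$. Let $y^*=\inf\{y\ge X:g(y)>0\}$, which may be infinite.

- If $y^*\le y_N$, take the first $y_i\ge y^*$. Then $\mathrm{Reg}(y_i)\le\int_{y^*}^{y_i}\ell\,dy\le\Delta$.
- If $y^*>y_N$, then $\mathrm{Reg}(y_N)\le\Pi(y_N)$. Since $\Lambda(y_N)=Z/\theta$, we have $y_N\ge y^B$. Hence $\Pi(y_N)\le Z=\theta\Lambda(y_N)$, and $\Phi(y_N)\le0$.

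The level $\zeta_j$ has density $\ell/\Delta$ on $(y_{j-1},y_j)$. Since $\mathrm{Reg}(y_i)=\mathrm{Reg}(X)+\int_X^{y_i}g\,dy$ and $g=\varphi\ell-b$, it follows that
$$\Phi(y_i)=\mathrm{Reg}(X)-\Pi(X)+\Pi(y_i)+\Delta\sum_{j=1}^i\big(E\varphi(\zeta_j)-\theta\big).$$
So, up to an additive constant, Step 4 minimizes $\Phi$ with an error of at most
$$\mathcal E=\Delta\max_i\Big|\sum_{j=1}^i\big(\hat\varphi_j-E\varphi(\zeta_j)\big)\Big|.$$
The variables $\varphi(\zeta_j)$ are independent, with variances at most $1/4$. Lemma 4.1 and Doob's $L^2$ inequality give $E\mathcal E\le\Delta(N\theta^2+\sqrt N)=2\theta Z$. Therefore $E\Phi(Y)\le\Delta+4\theta Z\le5\theta Z$.

Finally, every $Y\ge X$ satisfies $\Lambda(Y)+\Pi(Y)\ge Z$. The first term is at least $Z$ if $Y\ge y^B$, and the second is at least $Z$ otherwise. ■

The main theorem now follows from these lemmas.

**Theorem 4.3** *There is an absolute constant $C$ with the following property. For every instance of the problem of Section 2 and every $\varepsilon\in(0,1]$, the refined balancing policy has expected cost at most $(1+\varepsilon)\,opt$. In each period it uses $O(T\varepsilon^{-C})$ forecast queries and conditional draws, and $O(T^2\varepsilon^{-C})$ other operations.*

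**Proof:** The cost $K(P)$ is finite, because $\Lambda_t(Y_t)\le\Pi_t(X_1)/\theta$ and $\Pi_t(Y_t)\le\Pi_t(X_1)$. Lemmas 3.2 and 4.2 give $K(P)\le U+6\theta K(P)$. Hence $K(P)\le U/(1-\varepsilon/2)\le(1+\varepsilon)U$, and $K_0+K(P)\le(1+\varepsilon)\,opt$. The work consists of $N$ applications of Lemma 4.1 and $O(N)$ further queries and operations. ■

### 4.3 Integer-Valued Demands

Suppose that the demands and $X_1$ are integers, and that orders must be integers. As in [8], round $Y$ at random to an adjacent integer, preserving its mean. The functions $\ell$, $b$ and $g$ are constant on each interval $(k-1,k]$. So rounding preserves the expectations of $\Lambda(Y)$, $\Pi(Y)$ and $\mathrm{Reg}(Y)$, and the analysis is unchanged.

**Theorem 4.4** *With this rounding, Theorem 4.3 holds for integer demands and orders.*

## 5 The Stopping Problem

The notation of this section is local. Let $\nu_0,\nu_1,\dots$ be a Markov chain that is absorbed within $H\ge1$ steps from every state. The reward is $F(\nu)\in[0,1]$, and $V(\nu)=\sup_\tau E[F(\nu_\tau)\mid\nu_0=\nu]$. Drawing a successor or reading a reward counts as one operation.

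We construct a procedure $\mathrm{Est}(\nu,x)$ that returns $V(\nu)$ within $x$ with probability at least $3/4$. For $x\ge1$ it returns 0. Fix $x<1$, assume that the procedure is available for accuracies $2x$ and coarser, and put $v=V(\nu)$.

### 5.1 Surrogate Problems

A *surrogate* of length $N$ is a random process with dates $0,\dots,N$. Its history at date $k$ specifies a state $\nu_k$ of the chain, a number $z_k$, and a payoff $Q_k$. We require that

- the *gap* $G_k=V(\nu_k)-z_k$ is non-negative, and
- $W_k=Q_k+G_k$ is a supermartingale with $W_0=v$.

Its *loss* is $v-\sup_\tau EQ_\tau$, which is non-negative. It is *bounded* if $|Q_k-v|\le xN$ and $G_k\le xN$ always hold. A *run* simulates it from scratch, or from a given history, to the end.

The original chain, with $Q_k=z_k=F(\nu_k)$, is a bounded surrogate with loss 0 for every $N\ge H/x$. A bounded surrogate can be lengthened by repeating its last date.

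We use two operations. First, we may attach to each date a *label*, computed from the current history by independent simulation. Labels do not change the conditional law of the future, so they preserve the supermartingale property and do not increase the loss.

Second, we may *freeze* a surrogate at a stopping time $\sigma$, keeping $(\nu_k,z_k,Q_k)$ constant from then on. On $\{\sigma<\tau\}$ we have $E_\sigma Q_\tau\le W_\sigma$, and so
$$EQ_{\tau\wedge\sigma}\ge EQ_\tau-E[G_\sigma1(\sigma<\tau)]. \tag{3}$$

### 5.2 Shortening the Horizon

For an integer $r\ge32$, put
$$R=2^r,\qquad N=R^{48},\qquad b=R^{16},\qquad \eta=xR,\qquad \delta=x/R .$$
The construction below uses estimates with stated tolerances. In the analysis, an estimate that misses its tolerance is replaced by the exact value. We call this the *corrected* construction, and compare it with the real one in Section 5.3.

**Lemma 5.1** *The corrected construction turns a bounded surrogate of length $N$ and loss at most $x$ into a bounded surrogate of length $R^{45}$. The loss increases by at most $5\delta$.*

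**Proof:** There are four steps, each applied to the output of the preceding one.

*Step 1: lift the payoffs.* At each date, obtain an estimate $\hat V_k$ of $V(\nu_k)$ with tolerance $\eta/2$. Replace $z_k$ by $\max\{z_k,\hat V_k-\eta/2\}$, and increase $Q_k$ by the same amount. The process $W$ is unchanged and the loss does not increase. Now $0\le G_k\le\eta$ and $|Q_k-v|\le2xN$.

*Step 2: stop before a large fall.* At each date $k<N$, estimate $d_k=E_k[Q_{k+1}-Q_k]$ with tolerance $\eta/2$. Freeze at the first date $\sigma$ whose estimate is below $-3\eta/2$. At such a date $d_\sigma<-\eta$, so continuing yields at most
$$E_\sigma W_{\sigma+1}\le Q_\sigma+d_\sigma+\eta\le Q_\sigma .$$
Hence nothing is lost.

The frozen process has $-2\eta\le d_k\le\eta$, where the upper bound follows from $E_kQ_{k+1}\le W_k$. Let $A_k=\sum_{i<k}(W_i-E_iW_{i+1})$. Its increments are at most $G_i-d_i$, so they lie in $[0,3\eta]$. Let $\tau$ be an optimal stopping time. Then
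$$EA_\tau=v-EW_\tau\le x. \tag{4}$$

*Step 3: reduce the range.* For $k<N$, let $k^+$ be the least multiple of $b$ that exceeds $k$, and put $U_k=E_k[Q_{k^+}]-Q_k$. Then $|U_k|\le2b\eta$. Obtain estimates $\hat U_k$ with tolerance $\gamma=\delta/(4N)$. Define new payoffs by $Q'_0=Q_0$ and
$$Q'_{k+1}-Q'_k=\hat U_k-\hat U_{k+1}\,1(b\nmid k+1)-2\gamma .$$
Let $M$ be the martingale with $M_0=0$ and increments $E_{k+1}Q_{k^+}-E_kQ_{k^+}$. The increments of $Q-M$ are $U_k-U_{k+1}1(b\nmid k+1)$. Therefore $Q'=Q-M-D$, where $D$ is adapted and non-decreasing, $D_0=0$, and $D_N\le\delta$. Keeping $z_k$ as it is, we obtain a surrogate, and $EQ'_\tau\ge EQ_\tau-\delta$.

We next bound $Q'$ at multiples of $b$. Put
$$\beta_i=E_{ib}[A_{(i+1)b}-A_{ib}]\ge0,\qquad \xi_i=G_{(i+1)b}-E_{ib}G_{(i+1)b}.$$
Then $U_{ib}=\xi_i-\beta_i+G_{ib}-G_{(i+1)b}$, and so
$$Q'_{jb}-Q_0=\sum_{i<j}\xi_i-\sum_{i<j}\beta_i+G_0-G_{jb}-D_{jb}.$$
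The $\xi_i$ are $N/b=b^2$ martingale differences, each of variance at most $\eta^2/4$. By Doob's inequality, their largest absolute partial sum has mean at most $b\eta$. By (4),
$$E\sum_{i:\,ib<\tau}\beta_i=EA_{b\lceil\tau/b\rceil}\le x+3b\eta .$$
Consequently $E\max_{jb<\tau}|Q'_{jb}-Q_0|\le7b\eta$.

Put $B=R^3b\eta=xR^{20}$. Freeze at the first multiple $\sigma$ of $b$ with $|Q'_\sigma-Q_0|>B$. Markov's inequality gives $P(\sigma<\tau)\le7R^{-3}\le R^{-2}$, so by (3) the freezing loses at most $\eta R^{-2}=\delta$.

Within a block of $b$ steps, $Q'$ moves by at most $4b\eta+\delta\le B$ from its value at the start of the block. Hence the frozen payoffs, which we call $Q$ again, satisfy $|Q_k-Q_0|\le2B$. Moreover, $|Q_0-v|\le\eta$.

*Step 4: discard dates.* The *type* of date $k$ is $\lfloor Q_k/\delta\rfloor$. Put $J=5R^{21}$. A path contains at most $J$ types, and its payoffs differ by at most $J\delta$.

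At date $k$, simulate $J$ independent continuations. *Mark* the date if at least one of them has no later date of the same type. Date $N$ is always marked.

Let $q_k$ be the conditional probability that no later date has the type of date $k$. Then date $k$ is marked with probability $1-(1-q_k)^J\le Jq_k$. The sum $\sum_kEq_k$ is the expected number of types on a path. Thus the expected number of marks is at most $J^2$.

Let $\tau$ now be optimal for the output of Step 3. Let $\tau'$ be the first marked date at or after $\tau$ that has the type of $\tau$. If there is none, we call this a *miss* and put $\tau'=N$.

Let $\mathcal A_k$ be the event that $\tau\le k$, date $k$ has the type of $\tau$, and no date of this type in $[\tau,k)$ is marked. On a miss, $\mathcal A_k$ holds at the last date $k$ of this type, and that date is unmarked. Given the history, the mark is independent of the actual continuation. Therefore
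$$P(\text{miss})=\sum_kE\big[1(\mathcal A_k)\,q_k(1-q_k)^J\big]\le\frac1J\sum_kE\big[1(\mathcal A_k)\big(1-(1-q_k)^J\big)\big]\le\frac1J .$$
The last inequality holds because the events "$\mathcal A_k$ holds and $k$ is marked" are disjoint. It follows that $EQ_{\tau'}\ge EQ_\tau-2\delta$.

Finally, freeze at mark number $J^2R^2$, if there is one. This date precedes $\tau'$ with probability at most $R^{-2}$, so (3) shows that at most $\delta$ more is lost.

The new surrogate consists of date 0 followed by the marked dates up to the freezing time, with the last one repeated as needed. Optional sampling preserves the supermartingale property. Since $J^2R^2\le R^{45}$ and $2B+\eta\le xR^{45}$, it is a bounded surrogate of length $R^{45}$. Steps 3 and 4 lose at most $2\delta$ and $3\delta$, respectively. ■

**Lemma 5.2** *The estimates can be computed so that each misses its tolerance, before its own correction, with conditional probability at most $e^{-N^2/8}$. A run of the new surrogate then uses at most $N^{40}$ of each of the following: runs of the old surrogate, calls to $\mathrm{Est}(\cdot,\eta/2)$, estimates, and other operations.*

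**Proof:** In Step 1, take the median of $N^2$ calls to $\mathrm{Est}(\nu_k,\eta/2)$. In Steps 2 and 3, average over $N^7$ continuations. The averaged values lie in an interval of length $4xN$, and the tolerances are at least $x/(4RN)$. Hoeffding's inequality gives the stated probability in both cases.

For each of Steps 2, 3 and 4, a run of the output needs at most $1+(N+1)N^7\le N^9$ runs of the input. A run after Step 1 needs one old run and at most $N^4$ calls to $\mathrm{Est}$. Multiplying these bounds proves the claim. ■

### 5.3 The Recursion

**Theorem 5.3** *There is an absolute constant $C'$ such that, for $0<x<1$, the procedure $\mathrm{Est}(\nu,x)$ uses $O((H/x)^{C'})$ operations and returns $V(\nu)$ within $x$ with probability at least $3/4$.*

**Proof:** Let $r_0$ be the least integer $r\ge32$ with $2^{48r}\ge H/x$. Put $r_{i+1}=\lceil15r_i/16\rceil$ and $N_i=2^{48r_i}$. Start from the original chain. While $r_i\ge32$, apply Lemma 5.1 with $r=r_i$, and lengthen the result to $N_{i+1}$.

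For $r_i\ge32$ we have $r_{i+1}\le31r_i/32$. So the process ends, and the accumulated loss never exceeds $\sum_{r\ge32}5x2^{-r}\le x/2$. After lengthening, the last surrogate is bounded and has the constant length $N_*=2^{1536}$.

We estimate its value by nested sampling, with $m=1024N_*^4$. At the last date, return the payoff. At an earlier date, return the larger of the payoff and the average of $m$ independent estimates for the next date. The output is the average of $m$ independent estimates for date 0.

All these numbers lie within $xN_*$ of $v$. Each of the $N_*+1$ averages therefore adds at most $xN_*/\sqrt m$ to the mean absolute error, for a total of at most $x/16$. So the corrected algorithm is within $x$ of $v$ with probability at least $7/8$. It uses at most $K_*=2m^{N_*+1}$ runs of the last surrogate. This is an absolute constant, and $\ln K_*\le N_*^2/20$.

Since $\sum_{j\ge i}r_j\le32r_i$, Lemma 5.2 shows that stage $i$ makes at most $K_*N_i^{1280}$ estimates and recursive calls in all. The probability that any correction occurs is thus at most
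$$\sum_iK_*N_i^{1280}e^{-N_i^2/8}\le\tfrac18,$$
where the sum is over the stages, for which $N_i\ge N_*$. If no correction occurs, the real and corrected algorithms coincide. This proves the accuracy claim.

The operation counts hold whether or not the estimates are accurate. Let $w(x)$ be the worst-case number of operations, and put $\alpha=48\cdot1280$. Since $N_0=O(H/x)$, there is an absolute constant $A$ such that
$$w(x)\le A(H/x)^{1282}+K_*\sum_{r\ge32:\ x2^{r-1}<1}2^{\alpha r}\,w(x2^{r-1}).$$
Choose $C'\ge1282$ so large that $K_*\sum_{r\ge32}2^{\alpha r-C'(r-1)}\le1/2$. Induction on $\lceil\log_2(1/x)\rceil$ gives $w(x)\le2AH^{1282}x^{-C'}$. ■

## 6 Ordinary Simulation and Serial Systems

An *ordinary simulator* draws the future information sets and demands given $f_s$, with no further conditioning. We first show that it cannot replace the conditional draws in Theorem 4.3. We then show what it can do alone.

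### 6.1 A Bad Example

**Proposition 6.1** *Suppose that an algorithm knows the demand process only through forecast queries and $k$ ordinary simulations per period. If $k=o(\rho)$, then its worst-case ratio on two-period instances with holding and backlogging costs in $[1,\rho]$ is at least $4/3-o(1)$ as $\rho\to\infty$.*

**Proof:** Let $L=0$, $X_1=0$, $c_1=c_2=0$, $h_1=p_1=1$ and $h_2=p_2=\rho$. With probability $1-\pi$, where $\pi=4/\rho$, the demands are $(1,0)$. Otherwise $D_1=0$, and $D_2$ is a fair bit. In this rare case $f_2$ also contains a signal. The signal equals $D_2$ in the first instance, and is an independent fair bit in the second.

Let $q$ be the first order, capped at 1. The expected costs in the two instances are at least $1+Eq-\pi$ and $3-Eq-\pi$, respectively. The optimal costs are at most $1$ and $2+\pi$.

In period 1 the algorithm receives identical answers in the two instances, unless a simulation hits the rare case. So the two values of $Eq$ differ by at most $k\pi$. Adding the two costs shows that one of the ratios is at least $(4-(k+2)\pi)/(3+\pi)$. ■

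### 6.2 Serial Systems

Consider the serial system of Clark and Scarf [4], with stages $1,\dots,m$. Demand occurs at stage 1, stage $j$ orders from stage $j+1$, and stage $m$ orders from an unlimited supplier. Shipments to stage $j$ take $L_j$ periods. If $m\ge2$, we assume that $L_1\ge1$.

Let $Y^j_t$ be the cumulative quantity sent to stage $j$ through period $t$, including initial stock. Put $A^j_t=Y^j_{t-L_j}$ and $A^{m+1}_t=\infty$. The constraints are
$$Y^j_{t-1}\le Y^j_t\le A^{j+1}_t,$$
and the given values for $t\le0$ satisfy them. With $D(t)=D_1+\dots+D_t$, the cost in period $t$ is
$$\sum_jh^j_t\big(A^j_t-\min\{A^1_t,D(t)\}\big)+p_t\big(D(t)-A^1_t\big)^+ .$$
All echelon holding rates $h^j_t$ and penalties $p_t$ lie in $[1,\rho]$, where $\rho$ is an integer. The case $m=1$ is the problem of Section 2 with zero ordering costs.

Put $c^j_t(y)=0$ if $t+L_j>T$. Otherwise, put $c^j_t(y)=h^j_{t+L_j}$ for $j\ge2$, and
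$$c^1_t(y)=h^1_{t+L_1}-\Big(p_{t+L_1}+\sum_jh^j_{t+L_1}\Big)P_t(D(t+L_1)\ge y).$$
With $g^0=0$, and $g^j_t=0$ for $t>T$, define
$$g^j_t=c^j_t+E_t\big[(g^j_{t+1})^+-(g^{j-1}_{t+L_j})^-\big]. \tag{5}$$
By induction, $g^j_t$ is non-decreasing in $y$, and $|g^j_t|\le\Gamma:=(T+m+1)\rho$.

**Lemma 6.2** *The expected cost of a policy exceeds $opt$ by at most*
$$E\sum_{j,t}\Big[\int_{Y^j_{t-1}}^{Y^j_t}(g^j_t)^+dy+\int_{Y^j_t}^{A^{j+1}_t}(g^j_t)^-dy\Big].$$

**Proof:** Fix $y$, and let $e^j_t=1(y\le Y^j_t)$ and $e^{m+1}_t=1$. Up to terms independent of the policy, the expected cost of unit $y$ is $E\sum_{j,t}c^j_te^j_t$. Substitute for $c^j_t$ from (5), and shift the indices. Again up to terms independent of the policy, the result is
$$E\sum_{j,t}\big[(g^j_t)^+(e^j_t-e^j_{t-1})+(g^j_t)^-(e^{j+1}_{t-L_{j+1}}-e^j_t)\big].$$
This is non-negative for every feasible policy. Compare the given policy with any other, and integrate over $y$. ■

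**Lemma 6.3** *For fixed $m$, an ordinary simulator suffices to estimate $g^j_t(y)$ within $\theta\in(0,1)$, with failure probability at most $\delta\le1/2$, in time $(T\rho/\theta)^{O(1)}\log(1/\delta)$.*

**Proof:** We use induction on $j$. By (5),
$$g^j_t=\sup_{t<\tau\le T+1}E_t\sum_{s=t}^{\tau-1}\big[c^j_s-(g^{j-1}_{s+L_j})^-\big].$$
On the step from $s$ to $s+1$, generate a running reward from a separate scenario drawn at $f_s$. Replace the probability in $c^1_s$ by the corresponding indicator. Replace $g^{j-1}_{s+L_j}$ by an estimate in $[-\Gamma,\Gamma]$ with mean error at most $\theta/(2T)$, which the induction hypothesis supplies.

This changes the value by at most $\theta/2$. The accumulated rewards lie in $[-2T\Gamma,2T\Gamma]$, and we exclude $\tau=t$ by giving it the lowest payoff. Rescale, apply Theorem 5.3 with accuracy corresponding to $\theta/2$, and take a median. ■

**Theorem 6.4** *For every fixed $m$, the serial system above has a policy with expected cost at most $(1+\varepsilon)\,opt$ that uses only an ordinary simulator and runs in time polynomial in $T$, $\rho$ and $1/\varepsilon$. The degree of the polynomial depends on $m$.*

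**Proof:** In each period we decide for the stages $m,\dots,1$ in turn. Fix $j$ and $t$, and write $X=Y^j_{t-1}$, $g=g^j_t$ and $t'=t+L_1+\dots+L_j$. If $t'>T$, induction in (5) gives $g\ge0$, and we order nothing.

Otherwise, let $F(y)=P_t(D(t')<y)$. Induction in (5) gives
$$g\ge1-\Gamma(1-F),\qquad\text{and, if }j=1,\quad g\le\Gamma F-(1-F).$$
Put $\kappa=1/(30\Gamma)$. Then $g>0$ wherever $1-F\le12\kappa$. If $j=1$, then $g<0$ wherever $F\le12\kappa$.

*A lower bound on the cost.* Let $\mu=\min\{F,1-F\}$ if $j=1$, and $\mu=1-F$ if $j\ge2$. Every unit $y>X$ has conditional expected cost at least $\mu(y)$:

- If it is not sent now, it is backlogged in period $t'$ with probability $1-F(y)$.
- If it is sent and $j=1$, it is held in period $t'$ with probability $F(y)$.
- If it is sent and $j\ge2$, it pays a holding cost on arrival at stage $j$, because $L_1\ge1$.

Hence $\Omega=\int_X^\infty\mu\,dy$ has finite mean, and this mean is at most the expected cost of the policy.

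*The decision.* Put $\theta=\varepsilon\kappa/(4mT)$, and let $k$ be the least integer with $7\Gamma e^{-k/4}\le\theta$. Draw $k/(6\kappa)$ samples of $D(t')$. Let $y^+$ be the $k$-th largest. Let $y^-$ be the $k$-th smallest if $j=1$, and $-\infty$ otherwise.

Bisect the interval $[\max\{X,y^-\},\max\{X,y^+\}]$ a total of $k$ times. Each time, estimate $g$ at the midpoint within $\theta$, with failure probability $e^{-k/4}/k$. Keep the left half if the estimate is positive, and the right half otherwise. Let $\hat Y$ be the final left endpoint, and choose $Y^j_t=\min\{\hat Y,A^{j+1}_t\}$.

The term for this decision in Lemma 6.2 is at most $\int_X^{\hat Y}g^+dy+\int_{\hat Y}^\infty g^-dy$. We split it according to whether $y$ lies in the interval $I=\{y>X:\mu(y)\ge\kappa\}$. The length of $I$ is at most $\Omega/\kappa$.

*Levels outside $I$.* If $1-F(y)<\kappa$, then $g(y)>0$, so $y$ contributes only if at least $k$ samples are at least $y$. This has probability at most
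$$\big(e\mu(y)/(6\kappa)\big)^k\le2^{-k}\mu(y)/\kappa .$$
The case $j=1$, $F(y)<\kappa$ is symmetric. These levels contribute at most $\Gamma2^{-k}\Omega/\kappa$ in expectation.

*Levels in $I$.* With probability at least $1-5e^{-k/4}$, all of the following hold:

1. $\mu\ge\kappa$ on $(y^-,y^+)$;
2. $1-F\le12\kappa$ above $y^+$, and $F\le12\kappa$ below $y^-$;
3. all $k$ estimates are accurate.

Indeed, each side of the first condition fails with probability at most $2^{-k}$, by the preceding bound. Each side of the second fails with probability at most $e^{-k/4}$, by Chernoff's bound. In both cases the failure events are nested in $y$, so no union bound over $y$ is needed.

When the three conditions hold, the final interval has length at most $2^{-k}|I|$. Also, $g\le\theta$ between $X$ and this interval, and $g\ge-\theta$ to its right. The contribution of $I$ is then at most $(\theta+\Gamma2^{-k})|I|$. In any case it is at most $\Gamma|I|$.

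Altogether, the expected term is at most
$$(\theta+7\Gamma e^{-k/4})\,\Omega/\kappa\le\varepsilon\Omega/(2mT).$$
Summing over the $mT$ decisions, Lemma 6.2 shows that the expected cost is finite and at most $opt/(1-\varepsilon/2)\le(1+\varepsilon)\,opt$. Lemma 6.3 bounds the running time. ■

For integer demands and initial stocks, $\hat Y$ can be rounded as in Section 4.3.

## 7 Conclusions

Given forecast queries and conditional draws, the factor 2 for the periodic-review problem can be lowered to $1+\varepsilon$. The work per period is polynomial in $T$ and $1/\varepsilon$, whatever the costs and demands. With ordinary simulation a dependence on the cost ratio is unavoidable, and a polynomial dependence suffices, even for the serial systems of Section 6.2.

Our analysis does not cover order capacities, fixed ordering costs or stochastic lead times. For serial systems, we do not know whether the exponent can be made independent of the number of stages. It would also be valuable to replace the constant $C$ by a small one.
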